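# EXACT LOCAL-GLOBAL SHORTEST PATH ALGORITHMS ON RANDOM PLANAR MAPS, WITH Θ(log n) SEEDS PER NODE

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-global algorithms answer shortest path queries from the distances that each node stores to a few seeds. Their average-case theory has focused on expanding random graphs, where polynomially many seeds are used even for approximate answers, and has left planar graphs open. We show that on random planar maps, logarithmically many seeds per node give exact answers for all pairs. In a uniformly random planar map, $p$-angulation or maximal planar graph with $n$ nodes, w.h.p. each node can store $O(\log n)$ seeds so that any two nodes share a seed on a shortest path between them. This is optimal up to a constant factor. It yields exact distance labels of $O(\log^2 n)$ bits, whereas worst-case planar graphs need $\Omega(n^{1/3})$ bits. The proof breaks ties between shortest paths by enclosed area, encodes the resulting trees by a critical branching random walk, and counts their long branches at all scales at once.

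## 1 Introduction

Applications such as route planning ask repeatedly for distances in one fixed network. Local-global algorithms serve these queries in two stages. Each node first records its distances to some seeds, and two such records are then combined into an estimate. This design goes back to Bourgain (1985), Matoušek (1996) and Das Sarma et al. (2010), and it underlies the GNN+ architecture (Awasthi et al., 2022). On arbitrary graphs it achieves distortion $2c-1$ with about $n^{1/c}$ entries per node.

Anonymous (n.d.) asked how much better typical graphs behave. On sparse Erdős–Rényi (ER) graphs, they obtained $(1\pm\varepsilon)$-approximations for most pairs with about $n^{1-\varepsilon}$ entries; see also Le et al. (2025; 2026). Their proofs rely on exponential neighborhood growth, and they singled out planar graphs as requiring other methods.

Every planar graph has $(1+\varepsilon)$-approximate labels of polylogarithmic size (Thorup, 2004), so the main average-case question concerns exact distances. In the worst case these need $\Omega(n^{1/3})$ bits per node (Gavoille et al., 2004). Two recent preprints match this up to logarithmic factors (arXiv:2612.41099; arXiv:2612.42316). Separator methods should also give polynomial labels on random maps, where the isoperimetric scale is $n^{1/4}$ (Le Gall and Lehéricy, 2019). Exact labels have polynomial size on the sparse random graphs of Zhang et al. (2019) as well.

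The short labels observed on road networks are usually explained by small highway dimension (Abraham et al., 2010) or skeleton dimension (Kosowski and Viennot, 2017). These properties are typically assumed, measured, or built into a network model. Geodesics in random maps are known to coalesce (Le Gall, 2010; Curien et al., 2013; Miller and Qian, 2020). Those results concern a distinguished endpoint or the scaling limit, whereas exact labels need a common node for every pair.

**Theoretical contributions.** We prove that the optimal number of seeds per node is $\Theta(\log n)$ on uniform planar maps, $p$-angulations and maximal planar graphs (Theorems 3.1 and 3.6). To our knowledge, no subpolynomial bound for exact labels was known in any of these models. We also show that $\omega(\log^2 n)$ seeds shared by all nodes make the triangle-inequality upper bound exact for almost all pairs (Corollary 4.1).

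**Methodological contributions.** We use tree skeletons, following Kosowski and Viennot (2017), and the tie-breaking rule of Erickson et al. (2018). Under this rule, shortest path trees are described by a version of the blossoming-tree and slice decompositions (Schaeffer, 1997; Bouttier et al., 2003; Bouttier and Guitter, 2012). We add two ingredients. One is an exponential moment bound for the skeleton, summed over all scales. The other is a deterministic choice of seeds that avoids the extra $\log\log$ factor in the maximum label size of Kosowski and Viennot.

**Notation.** Graphs $G=(V,E)$ are connected and unweighted, have $n$ nodes and $m$ edges, and may have loops and parallel edges. We write $d(u,v)$ for distance and $N_r(u)$ for the ball of radius $r$. A *planar map* is a graph embedded in the sphere, up to orientation-preserving homeomorphism. A *dart* is an edge with a direction. It belongs to the boundary walk of the face on its left, and the length of this walk is the *degree* of the face. Maps are rooted at a dart, whose left face is $f_0$. Positive constants $c,C$ depend only on the random model and may change from line to line.

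## 2 Exact Shortest Paths and Local-Global Algorithms

We consider algorithms of the following form.

*Local step:* each node $u$ stores a seed set $H(u)\subseteq V$ and its distances to these seeds.

*Global step:* return

$$\tilde d(u,v)=\min_{w\in H(u)\cap H(v)}\big(d(u,w)+d(w,v)\big).\tag{1}$$

If $\tilde d=d$ on all pairs, $H$ is called a *hub labeling*, or 2-hop cover (Cohen et al., 2003). Its *size* is $\max_u|H(u)|$.

### 2.1 A consistent choice of shortest paths

Assign an integer $\alpha(e)$ to each dart, with opposite values on the two darts of an edge, so that $\alpha$ sums to $1$ around every face other than $f_0$. These equations can be solved along a spanning tree of the dual, starting from its leaves. Summing over enclosed faces shows that a directed simple cycle $\Gamma$ satisfies

$$\alpha(\Gamma)>0\ \text{ if } f_0 \text{ is on its right},\qquad \alpha(\Gamma)<0\ \text{ if } f_0 \text{ is on its left}.\tag{2}$$

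The sums on closed walks do not depend on the choice of $\alpha$.

Let $P(u,v)$ minimize $\alpha$ among shortest paths from $u$ to $v$. Subpaths of a minimizer are minimizers. The minimizer is unique, because two different ones would contain subpaths forming a simple cycle with $\alpha=0$.

Hence the paths $P(u,\cdot)$ form a breadth-first search (BFS) tree $T_u^+$, and the paths $P(\cdot,u)$ form a BFS tree $T_u^-$. Reflecting the map while keeping $f_0$ changes the sign of $\alpha$ and exchanges these trees.

### 2.2 A bound on label size, and an algorithm that attains it

We use the fact that planar graphs have Assouad–Nagata dimension at most two.

**Theorem 2.1** (Jørgensen and Lang, 2022; Bonamy et al., 2024, Corollary 1.10). *There is an absolute constant $\kappa\ge1$ such that, for every planar graph and every $r>0$, the nodes can be covered by three families of clusters with the following properties. Each cluster has diameter at most $\kappa r$ in the graph metric, and distinct clusters of one family are at distance greater than $r$.*

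Fix an integer $L_0\ge\max(10,3\kappa)$, and put $L_{j+1}=\lfloor 6L_j/5\rfloor$ and $s_j=\lfloor L_j/(3\kappa)\rfloor$. Let $S_{j,1},S_{j,2},S_{j,3}$ be the unions of the three families for $r=2s_j$.

A *$j$-crossing* is a path on which, for some $i$, the function $d(\cdot,S_{j,i})$ equals $0$ at one end, equals $s_j$ at the other, and lies strictly between these values at interior nodes.

A node of a rooted tree $T$ is a *$j$-branch* if it has depth $4L_j$ and has a descendant of depth $5L_j$. Let $\operatorname{sk}(T)$ be the number of $j$-branches, summed over all $j\ge0$.

> **Algorithm 1: Exact Local-Global Algorithm**
>
> **Input:** a rooted planar map $G$.
>
> *Local step.* For each node $u$:
> 1. Set $H(u)=N_{5L_0}(u)$ and compute $T_u^+$ and $T_u^-$.
> 2. For each of these trees, each $j$, and each $j$-branch $x$, add to $H(u)$ both ends of every $j$-crossing contained in the tree path from $u$ to $x$.
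> 3. Store $d(u,w)$ for all $w\in H(u)$.
>
> *Global step.* Answer queries by (1).

The covers of Bonamy et al. are computable in polynomial time, so the labels are too.

**Proposition 2.2.** *On every planar map, Algorithm 1 returns a hub labeling with*

$$|H(u)|\le |N_{5L_0}(u)|+144\kappa\big(\operatorname{sk}(T_u^+)+\operatorname{sk}(T_u^-)\big).$$

*Proof.* See Appendix A.

## 3 Upper and Lower Bounds on Random Planar Maps

We draw $G$ uniformly from one of the following classes:

1. rooted planar maps with $m$ edges;
2. rooted $p$-angulations with $m$ edges, that is, maps whose faces all have a fixed degree $p\ge3$;
3. maximal planar simple graphs on $\{1,\dots,n\}$, for which $m=3n-6$.

In the third model we choose an embedding and a root uniformly. Throughout, $m\to\infty$ along values for which the class is nonempty.

### 3.1 Upper bound on label size

**Theorem 3.1.** *In each model there is a constant $L_0$ with the following property. For every $q>0$ there is $C_q$ such that, with probability $1-O(m^{-q})$, Algorithm 1 computes all distances exactly with*

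$$\max_{u\in V}|H(u)|\le C_q\log n.$$

**Idea of the proof.** By Proposition 2.2, it suffices to control the skeletons and small balls of all nodes simultaneously.

**Proposition 3.2.** *In each model there is a constant $L_0$ such that, for all $t\ge1$, the following holds with probability at least $1-Cm^5e^{-ct}$. For every node $u$ and every $r\ge1$, we have $\operatorname{sk}(T_u^\pm)\le t$, and at most $tr^4$ edges have both ends in $N_r(u)$.*

The third model is reduced to triangulations. For the first two, let $\mathcal D=\{1,2,\dots\}$ or $\{p\}$ be the set of allowed face degrees.

A *step* is a pair $(a,b)$ of integer heights with $|a-b|\le1$. It is up, flat or down according to the sign of $b-a$. Flat and down steps are called *particles*, and have *position* $(a+b)/2$. The position determines which of the two types a particle has.

A *code* starts from a closed walk whose length lies in $\mathcal D$. Each particle $(a,b)$ is then treated in one of two ways:

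- It is *kept*, which is allowed only for down steps. We then set $\Delta=0$.
- It is *replaced* by a walk from $a$ to $b$ of length $\Delta-1$, where $\Delta\in\mathcal D$. The particles of this walk are its children, and are treated in the same way.

The resulting forest of particles must be finite. After all replacements, the *final walk* has only up and down steps. A code is *grounded* if its smallest height is $0$.

**Lemma 3.3.** *Pairs $(G,u)$, where $G$ is a rooted map with $m$ edges and face degrees in $\mathcal D$ and $u$ is a node, are in bijection with grounded codes with $m$ particles. The edge $\{v,w\}$ corresponds to a particle at position $(d(u,v)+d(u,w))/2$. The final walk lists the depths along the contour of $T_u^+$.*

*Proof.* See Appendix C.

Let $R(z)$ and $F(z)$ count the finite replacement trees of a down step and of a flat step, with weight $z^\Delta$ per particle. For a walk $\gamma$, put $\operatorname{wt}(\gamma)=R^{\#\text{down}}F^{\#\text{flat}}$. Then

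$$R=1+\sum_{\gamma:\,0\to-1}z^{|\gamma|+1}\operatorname{wt}(\gamma),\qquad F=\sum_{\gamma:\,0\to0}z^{|\gamma|+1}\operatorname{wt}(\gamma),\tag{3}$$

where $|\gamma|+1\in\mathcal D$. For even $p$ we have $F=0$ and discard the flat type.

Let $z_c$ be the radius of convergence of $R$. At $z=z_c$, dividing each equation by its left side gives a probability law for treating a particle. Independent choices define a branching random walk. We write $y_1,\dots,y_\nu$ for the positions of the children of a particle at $y$. Note that $\nu\le\Delta$ and $|y_i-y|\le\Delta$.

**Lemma 3.4.** *The values $R(z_c),F(z_c)$ are finite, and there are at least $cm^{-3/2}z_c^{-2m}$ grounded codes with $m$ particles. The branching random walk is almost surely finite and has the following properties, for each type.*

1. *For some $\lambda>0$, we have $\mathbb E e^{\lambda\Delta}<\infty$. Also $\sum_\gamma (e^\lambda z_c)^{|\gamma|}\operatorname{wt}(\gamma)<\infty$, summed over closed walks from $0$ with length in $\mathcal D$.*
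2. *Given $\Delta$, the law of the multiset $\{y_i\}$ is invariant under reflection about $y$.*
3. *There is $\eta(y)\in(0,1]$, depending only on the type, with $\mathbb E_y\sum_i\eta(y_i)=\eta(y)$.*
4. *The events $\{\nu\ge2\}$ and $\{y_i\ne y\text{ for some }i\}$ have positive probability.*

*Proof.* See Appendix D.

To count changes of scale, let $\delta=1/100$ and $Y=y+B$, where $B$ is a large constant. We divide a tree with nonnegative positions into *pieces*. Its root is an *anchor*. The piece of an anchor at $y_0$ consists of the anchor and all descendants reached without leaving $\{y:|y-y_0|<\delta Y_0\}$, where $Y_0=y_0+B$. Children of the piece that fall outside this window are new anchors. An anchor is *fertile* if its piece produces a new anchor.

Call a particle *large* if $\Delta>\delta Y$, and put

$$K=\#\{\text{fertile anchors}\},\qquad \Lambda=\sum_{\text{large particles}}\Delta,\qquad W=\sum_{\text{particles}}Y^{-4}.$$

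**Lemma 3.5.** *Let $\mathcal N$ be the event that all positions are nonnegative. There are $B\ge1$ and $\varepsilon>0$ such that, for every starting position $y\ge0$,*

$$\mathbb E_y\big[e^{\varepsilon(K+\Lambda+W)};\mathcal N\big]\le1.$$

*Proof.* See Appendix E.

Informally, each fertile anchor has a constant chance of sending a descendant below zero, so staying nonnegative penalizes $K$ exponentially. Each branch of $T_u^+$ forces a change of scale along the contour, and we charge it to $K+\Lambda$ or to the initial walk. Appendix B proves Proposition 3.2 and Theorem 3.1 in full.

### 3.2 Lower bound on label size

**Theorem 3.6.** *In each model and for every $q>0$, with probability $1-O(m^{-q})$ every hub labeling of $G$ has size at least $\frac1{20}\log_3 n$.*

**Idea of the proof.** Proposition 3.2 forces a shortest path of polynomial length. At each distance scale, a constant fraction of its nodes must store a seed at that scale. The proof is in Appendix F.

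## 4 Consequences for Labels and Embeddings

Theorem 3.1 also applies to the two upper bound estimators of Anonymous (n.d.), provided that the seeds are selected from the hub labels instead of sampled uniformly.

**Corollary 4.1.** *In each model, the following hold w.h.p.*

1. *There are exact distance labels of $O(\log^2n)$ bits, decodable in $O(\log n)$ word operations.*
2. *For some $D=O(\log^2n)$ there are vectors $\boldsymbol\sigma_u\in V^D$, with $[\mathbf x_u]_i=d(u,[\boldsymbol\sigma_u]_i)$, such that all pairs satisfy*
$$d(u,v)=\min\{[\mathbf x_u+\mathbf x_v]_i:[\boldsymbol\sigma_u]_i=[\boldsymbol\sigma_v]_i\}.$$
3. *For every $D\ge1$ there is a set $S$ of at most $D$ nodes such that $d(u,v)=\min_{s\in S}(d(u,s)+d(s,v))$ for all but an $O(\log^2n/D)$ fraction of pairs.*

*Proof.* Let $k=O(\log n)$ be the size of the hub labeling. For the first claim, store the seeds and distances in lists sorted by seed, and merge two lists to answer a query.

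For the second, take $\lfloor2\log_2n\rfloor+1$ independent uniform colorings of $V$ with $4k$ colors. Use one coordinate for each coloring and color. In that coordinate, $u$ records a member of $H(u)$ of that color, or $u$ itself if there is none. Fix $u,v$ and a minimizer $w$ in (1). In each coloring, with probability at least $1/2$, no other member of $H(u)\cup H(v)$ has the color of $w$. A union bound gives colorings that work for all pairs.

For the third, let $\mu(w)$ count the labels containing $w$, so that $\sum_w\mu(w)\le nk$. Take $S=\{w:\mu(w)>nk/D\}$. Then $|S|\le D$, and at most $\sum_{w\notin S}\mu(w)^2\le n^2k^2/D$ ordered pairs fail. □

## 5 Conclusion

On three standard random planar models, $\Theta(\log n)$ seeds per node are necessary and sufficient for the global step (1) to recover every distance exactly. The resulting labels are exponentially shorter than those required by worst-case planar graphs.

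**Limitations and future work.** Our encoding needs unit edge lengths and a distribution that factorizes over faces, or a reduction to one. We do not cover independent random lengths or the uniform distribution on all labeled planar graphs. The lower bound concerns hub labelings, and we do not know whether another decoder could use $o(\log^2n)$ bits. We also make no claim about the $\ell_\infty$ estimator.

## References

I. Abraham, A. Fiat, A. V. Goldberg, and R. F. Werneck. Highway dimension, shortest paths, and provably efficient algorithms. *SODA*, 2010.

Anonymous. Local-global shortest path algorithms on random graphs, enhanced with GNNs. Manuscript, n.d.

arXiv:2612.41099. Near-optimal distance labeling for unweighted planar graphs. Preprint.

arXiv:2612.42316. Planar distance and routing labels with $\tilde O(n^{1/3})$ bits. Preprint.

P. Awasthi, A. Das, and S. Gollapudi. Beyond GNNs: An efficient architecture for graph problems. *AAAI*, 2022.

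M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott. Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. *J. Eur. Math. Soc.*, 2024. arXiv:2012.02435.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

J. Bouttier, P. Di Francesco, and E. Guitter. Geodesic distance in planar graphs. *Nuclear Phys. B*, 663, 2003.

J. Bouttier and E. Guitter. Planar maps and continued fractions. *Comm. Math. Phys.*, 309, 2012.

E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 32, 2003.

N. Curien and J.-F. Le Gall. First-passage percolation and local modifications of distances in random triangulations. *Ann. Sci. Éc. Norm. Supér.*, 52, 2019. arXiv:1511.04264.

N. Curien, L. Ménard, and G. Miermont. A view from infinity of the uniform infinite planar quadrangulation. *ALEA*, 10, 2013.

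A. Das Sarma, S. Gollapudi, M. Najork, and R. Panigrahy. A sketch-based distance oracle for web-scale graphs. *WSDM*, 2010.

M. Drmota. Systems of functional equations. *Random Structures Algorithms*, 10, 1997.

J. Erickson, K. Fox, and L. Lkhamsuren. Holiest minimum-cost paths and flows in surface graphs. *STOC*, 2018.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *J. Algorithms*, 53, 2004.

M. Jørgensen and U. Lang. Geodesic spaces of low Nagata dimension. *Ann. Fenn. Math.*, 47, 2022.

A. Kosowski and L. Viennot. Beyond highway dimension: Small distance labels using tree skeletons. *SODA*, 2017.

S. P. Lalley and Y. Shao. On the maximal displacement of critical branching random walk. *Probab. Theory Related Fields*, 162, 2015.

M. Le, L. Ruiz, and S. Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

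M. Le, L. Ruiz, and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

J.-F. Le Gall. Geodesics in large planar maps and in the Brownian map. *Acta Math.*, 205, 2010.

J.-F. Le Gall and T. Lehéricy. Separating cycles and isoperimetric inequalities in the uniform infinite planar quadrangulation. *Ann. Probab.*, 47, 2019.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93, 1996.

J. Miller and W. Qian. Geodesics in the Brownian map: Strong confluence and geometric structure. arXiv:2008.02242, 2020.

G. Schaeffer. Bijective census and random generation of Eulerian planar maps with prescribed vertex degrees. *Electron. J. Combin.*, 4, 1997.

M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM*, 51, 2004.

W. T. Tutte. A census of planar triangulations. *Canad. J. Math.*, 14, 1962.

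H. Zhang, H. Yu, and A. Goel. Pruning based distance sketches with provable guarantees on random graphs. *WWW*, 2019.

## A Proof of Proposition 2.2

Write $L=L_j$ and $s=s_j$, so that $s\ge L/(6\kappa)$. For fixed $i$, the $j$-crossings of a path are edge-disjoint and have length at least $s$. A path of length $4L$ therefore contains at most $3\cdot2\cdot4L/s\le144\kappa$ ends of $j$-crossings. This proves the size bound.

Next, every shortest path $v_0,\dots,v_L$ contains a $j$-crossing. Indeed, let $v_0$ lie in a cluster $U$ of family $i$. Since $d(v_L,U)\ge L-2\kappa s\ge s$, some node of the path is at distance exactly $s$ from $U$. It is at distance greater than $s$ from the other clusters of that family. Thus $d(\cdot,S_{j,i})$ takes the values $0$ and $s$ on the path. Its first visit to $s$ and its last earlier visit to $0$ delimit a crossing.

Now let $\ell=d(u,v)$. If $\ell\le5L_0$, then $v\in H(u)\cap H(v)$. Otherwise choose $L=L_j$ with $5L\le\ell\le6L$, and write $P(u,v)=v_0,\dots,v_\ell$. Then $v_{4L}$ is a $j$-branch of $T_u^+$, and $v_{\ell-4L}$ is a $j$-branch of $T_v^-$. Both corresponding tree paths contain $v_{2L},\dots,v_{3L}$. The ends of a $j$-crossing in this segment belong to $H(u)\cap H(v)$. □

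## B Proofs of Proposition 3.2 and Theorem 3.1

**Counting branches.** Take $B$ from Lemma 3.5 and require also $L_0\ge B$. Consider the code of $(G,u)$, with initial walk $\gamma_0$, and sum $K,\Lambda,W$ over its trees. We claim that

$$\operatorname{sk}(T_u^+)\le2(|\gamma_0|+K+\Lambda).\tag{4}$$

Call a particle a *head* if it belongs to $\gamma_0$, is a fertile anchor, or is a child of a large particle. There are at most $|\gamma_0|+K+\Lambda$ heads. Assign each particle to its nearest ancestor that is a head, possibly itself. Call the resulting classes *blocks*.

Suppose a head lies in the piece of an anchor at $y_0$. Its block can leave that piece only through an anchor that is not a head. Such an anchor is not fertile, and its parent is not large. Hence $(1-\delta)^3\le Y/Y_0\le(1+\delta)^3$ throughout the block. Any two values of $Y$ in a block therefore have ratio less than $1.07$.

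List the particles in depth-first order. Each head and its descendants form an interval of the list. Cutting at the ends of these intervals gives at most $2(|\gamma_0|+K+\Lambda)$ *runs*, each contained in a block. The kept particles appear in contour order.

For each $j$-branch, mark the down step from it to its parent. This step has position $4L_j-\frac12$. To prove (4), it suffices to show that no run contains two marks.

- Marks with different $j$ have $Y$-ratio at least $1.08$, because $L_{j+1}\ge1.1L_j$ and $B\le L_j$.
- Suppose marks $e,e'$ have the same $j$, with $e$ first. The contour tours the subtree of the branch of $e'$ in a cyclic interval that ends just before $e'$ and avoids $e$. So a down step at $5L_j-\frac12$ occurs between the marks. Its $Y$-ratio to them is at least $1.2$.

**The first two models.** Put $\Xi=|\gamma_0|+K+\Lambda+W$. Then $\operatorname{sk}(T_u^+)\le2\Xi$, and at most $(r+B)^4\,\Xi$ edges have both ends in $N_r(u)$.

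Give a code with $m$ particles the weight $z_c^{2m}=z_c^{|\gamma_0|+\sum\Delta}$. This equals $z_c^{|\gamma_0|}\operatorname{wt}(\gamma_0)$ times the probability that independent branching random walks from the particles of $\gamma_0$ produce it. We may assume $\varepsilon\le\lambda$. For each fixed starting height, Lemmas 3.4(1) and 3.5 give

$$\sum_{\text{grounded codes}}z_c^{2m}e^{\varepsilon\Xi}\le\sum_{\gamma_0}(e^\varepsilon z_c)^{|\gamma_0|}\operatorname{wt}(\gamma_0)\le C.$$

A grounded code with $m$ particles starts at height at most $m$. Thus at most $Cmz_c^{-2m}e^{-\varepsilon t}$ such codes have $\Xi>t$. Each map has at most $m+1$ nodes, so Lemma 3.4 gives at least $cm^{-5/2}z_c^{-2m}$ rooted maps. Therefore

$$\mathbb P(\Xi>t\text{ for some }u)\le Cm^{7/2}e^{-\varepsilon t}.$$

Reflection preserves the model and handles $T_u^-$. This proves Proposition 3.2 for the first two models, with $m^{7/2}$ in place of $m^5$.

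**Maximal planar graphs.** For $n\ge4$, each such graph has exactly two embeddings, by Whitney's theorem. After forgetting labels, $G$ is therefore a uniform rooted simple triangulation. There are $\Theta((256/27)^nn^{-5/2})$ of these (Tutte, 1962).

Let $\rho=1/(12\sqrt3)$. We use three facts about triangulations with loops and parallel edges allowed (Curien and Le Gall, 2019, Section 2.1).

- There are $O(\rho^{-N}N^{-5/2})$ rooted triangulations with $N$ nodes.
- There are $\Theta(\rho^{-i}i^{-5/2})$ rooted triangulations of the 2-gon with $i\ge1$ inner nodes.
- With weight $\rho^i$, and with a single edge as the case $i=0$, the triangulations of the 2-gon have total weight $Z=3\sqrt3/4$.

Note that $\rho Z^3=27/256$.

Replace every edge of $G$ by a triangulated 2-gon, obtaining a triangulation $M$ rooted at the corresponding side of $f_0$. The map $M$ determines $G$ and the fillings. Indeed, the filling behind a side of a known face of $G$ extends to the last edge parallel to that side, and the next face of $G$ lies beyond it. Starting from $f_0$, we recover everything.

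A shortest path in $M$ between nodes of $G$ uses no inner node of a filling, since the corners of that filling are adjacent. Moreover, $P_M(u,v)$ projects to $P_G(u,v)$. Otherwise, some segment of its projection, followed by the reversed segment of $P_G(u,v)$, would form a simple cycle with positive $\alpha$. By (2), $f_0$ is on the right of this cycle, and hence on the right of any lift to $M$. Rerouting would then improve $P_M(u,v)$.

So the trees $T_u^\pm$ of $G$ are rooted subtrees of those of $M$. Use the same $L_0$ as for triangulations. If $G$ violates the conclusion of Proposition 3.2, then so does every such $M$.

Under the normalized weights the fillings have finite mean size. By Markov's inequality, the maps $M$ with at most $C_1n$ nodes carry at least half of the weight, for some constant $C_1$. If $b$ rooted simple triangulations with $n$ nodes violate the conclusion, then

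$$\tfrac12\,b\,\rho^nZ^{3n-6}\le\sum_{n\le N\le C_1n}CN^{-5/2}N^{7/2}e^{-ct}\le Cn^2e^{-ct}.$$

Dividing by Tutte's count bounds the failure probability by $Cn^{9/2}e^{-ct}$. This completes the proof of Proposition 3.2.

**Proof of Theorem 3.1.** Take $t$ to be a sufficiently large multiple of $\log m$, depending on $q$. On the event of Proposition 3.2, we have $|N_{5L_0}(u)|\le1+t(5L_0)^4$, so Proposition 2.2 gives $|H(u)|=O(t)$. On the same event $m\le tn^4$, and hence $\log m=O(\log n)$. □

## C Proof of Lemma 3.3

Let $T$ be any BFS tree from $u$, and give each node its depth as height. The duals of the edges outside $T$ form a spanning tree of the faces, which we root at $f_0$. The *parent dart* of such an edge is the dart with the parent face on its left.

We claim that $T=T_u^+$ if and only if no parent dart goes up. Let $\pi(v)$ be the sum of $\alpha$ along the tree path from $u$ to $v$. The fundamental cycle of a parent dart $e=(v,w)$ has $f_0$ on its left, so (2) gives

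$$\pi(v)+\alpha(e)<\pi(w).$$

If $e$ goes up, it improves the tree path to $w$. Conversely, suppose no parent dart goes up. Then each upward dart $e=(v,w)$ outside $T$ is the reverse of a parent dart, and satisfies $\pi(v)+\alpha(e)>\pi(w)$. Upward tree darts give equality. Summing along any shortest path from $u$ shows that the tree path is optimal. This proves the claim.

Given $(G,u)$, take $T=T_u^+$ and start from the boundary walk of $f_0$, read from the root. Replace each parent dart by the rest of the boundary of its child face, and leave tree darts in place. By the claim, the heights form a grounded code. Each replacement deletes a non-tree edge and merges a face into $f_0$, so the final walk is the contour of $T$. Each edge supplies exactly one particle, namely its parent dart or its downward tree dart.

Conversely, given a grounded code, take a polygon for the initial walk and a $\Delta$-gon for each replacement. Glue each new polygon along the side that it replaces. This produces a disc bounded by the final walk, or a sphere if that walk is empty.

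Now glue each up step $(a,a+1)$ of the final walk to the cyclically next down step $(a+1,a)$. This is the noncrossing pairing of a tree contour. We obtain a planar map, rooted at the first side of the initial polygon, with a spanning tree $T$ in which height is depth from a node $u$. Heights differ by at most one across every edge, so $T$ is a BFS tree. No parent dart goes up, so $T=T_u^+$. The two constructions undo each other. □

## D Proof of Lemma 3.4

Every code has exactly one grounded translate. Grounded codes are thus counted, with weight $z^{2m}$, by

$$\mathcal C(z)=\sum_{\gamma:\,0\to0,\ |\gamma|\in\mathcal D}z^{|\gamma|}\operatorname{wt}(\gamma).$$

**Even $p$.** A closed walk of odd length has a flat step, so $F=0$. With $g=z^p$, we get $R=1+\binom{p-1}{p/2}gR^{p/2}$. Lagrange inversion gives $[g^k]R\sim ck^{-3/2}g_c^{-k}$, where $g_c=z_c^p$. The series $\mathcal C$ dominates $gR$ coefficientwise.

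**Odd $p$.** Put $g=z^p$ and $F=g\tilde F$. The walks in the first sum of (3) have an odd number of flat steps, and those in the second have an even number. We obtain a polynomial system for $(R,\tilde F)$ in the variable $g^2$, with nonnegative coefficients. Substitute the first equation for $R$ in the second, so that every nonconstant term contains $g^2$.

This system is proper, nonlinear and irreducible. It is aperiodic because both series have positive coefficients at $g^0$ and $g^2$. By the Drmota–Lalley–Woods theorem (Drmota, 1997; Flajolet and Sedgewick, 2009, Theorem VII.6), the solutions of such a system have a common radius of convergence, here $g_c^2$, and coefficients asymptotic to positive multiples of $k^{-3/2}g_c^{-2k}$. The series $\mathcal C$ dominates $gF$.

**All maps.** Put $\tau=z^2$, $\hat R=z^2R$ and $\hat F=zF$. Give up, flat and down steps the weights $1,\hat F,\hat R$. Let $U$ count walks from $0$ stopped on first reaching $-1$, so that $U=\hat R+\hat FU+U^2$. Closed walks have total weight $(1-\hat F-2U)^{-1}$. Hence (3) becomes

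$$\tau=\hat F(1-\hat F-2U),\qquad \hat R=\tau+\hat FU.$$

These equations give $U-U^2=\hat F-\hat F^2$, so $U=\hat F$ as formal series. It follows that

$$\hat F=\frac{1-\sqrt{1-12\tau}}6,\qquad \mathcal C=\frac{\hat F}{\tau}-1=\sum_{m\ge1}\frac{3^m}{m+1}\binom{2m}{m}\tau^m.$$

At $\tau=1/12$ we have $\hat F=1/6$ and $\hat R=1/9$. Walks of length $k$ from $0$ to $0$ or $-1$ then have total weight $O((\hat F+2\hat R^{1/2})^k)=O((5/6)^k)$.

In all cases we have proved finiteness at $z_c$, the lower bound on the number of codes, and property 1, which is immediate for bounded degrees. A finite replacement tree has probability $z_c^{\sum\Delta}/R$ or $z_c^{\sum\Delta}/F$. These probabilities sum to one, so the process is almost surely finite.

**Property 2.** Reversing the order of the increments of a replacement walk preserves its probability and reflects all positions about $y$.

**Property 4.** For even $p$, use a walk beginning with two down steps. For odd $p$, replace a down step by a down step followed by flat steps. Replace a flat step either by flat steps only, or by an up step, a down step and flat steps. These choices also show that each type can produce the other. For all maps, use the choices for $p=3$.

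**Property 3.** Write (3) as $\mathbf r=\Phi(z,\mathbf r)$, and let $J$ be the Jacobian in $\mathbf r$. At $z_c$, the mean offspring matrix is diagonally similar to $J$. For $0<z<z_c$, we have $\mathbf r'=J\mathbf r'+\partial_z\Phi$, with $\mathbf r'$ and $\partial_z\Phi$ positive. Thus $J$ has spectral radius less than $1$ there, and at most $1$ at $z_c$.

By property 1, $\Phi$ is analytic near $(z_c,\mathbf r(z_c))$. If the spectral radius at $z_c$ were less than $1$, the implicit function theorem would continue $\mathbf r$ past $z_c$, contradicting Pringsheim's theorem. So it equals $1$, and the Perron–Frobenius theorem supplies $\eta$. □

## E Proof of Lemma 3.5

**A comparison principle.** Fix a set $I$ of positions, and *freeze* each particle outside $I$ by giving it no offspring. Let $\Psi$ be a function of position with values in $[0,1]$. Give each unfrozen particle a weight $\theta\ge0$ determined by its position and replacement. If $\mathbb E_y[\theta\prod_i\Psi(y_i)]\le\Psi(y)$ for all $y\in I$, then

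$$\mathbb E_y\Big[\prod_{\text{unfrozen}}\theta\prod_{\text{frozen}}\Psi\Big]\le\Psi(y).\tag{5}$$

To see this, reveal one generation at a time. Multiply the weights of the processed particles by the $\Psi$-values of the other particles present. This is a nonnegative supermartingale that is eventually constant, so Fatou's lemma applies. If $\theta=1$ and the hypothesis is reversed, then (5) is reversed, by bounded convergence.

**One generation.** Let $r$ exceed a sufficiently large constant $r_0$, and let $\phi:[y-r,y+r]\to[0,1]$ be twice continuously differentiable. We claim that

$$\mathbb E_y\Big[\prod_i\big(1-\eta(y_i)\phi(y_i)\big);\Delta\le r\Big]=1-\eta(y)\phi(y)-\sigma\phi''(\xi)+\beta+O(e^{-cr}),\tag{6}$$

where $|\xi-y|\le r$, $c\le\sigma\le C$, and $c\min\phi^2\le\beta\le C\max\phi^2$. The constants do not depend on $\phi$.

For numbers $a_i\in[0,1]$, the quantity $\prod_i(1-a_i)-1+\sum_i a_i$ lies between $0$ and $\sum_{i<j}a_ia_j$. It is at least $a_1a_2$ if there are two or more numbers. Properties 1 and 4 of Lemma 3.4 therefore give the bounds on $\beta$.

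Next, apply Taylor's formula at $y$ to $\sum_i\eta(y_i)\phi(y_i)$. On $\{\Delta\le r\}$, the constant term contributes $\eta(y)\phi(y)+O(e^{-cr})$, by properties 1 and 3. The linear term contributes zero, by property 2. By the intermediate value theorem, the remainder contributes $\sigma\phi''(\xi)$, where

$$\sigma=\tfrac12\,\mathbb E_y\Big[\sum_i\eta(y_i)(y_i-y)^2;\Delta\le r\Big].$$

Properties 1 and 4 give $c\le\sigma\le C$. This proves (6).

**The range.** We need the following bound, whose single-type version is classical (see Lalley and Shao, 2015):

$$\mathbb P_{y_0}(\text{some descendant has }|y-y_0|\ge s)\le C/s^2\qquad(s\ge1).\tag{7}$$

Put $y_*=y_0-s$ and $I=(y_*,\infty)$. Let $A$ be large, and put $X=y-y_*+2\sqrt A$ and $\phi(y)=A/X^2$. Set $\Psi(y)=1-\eta(y)\phi(\max(y,y_*))$.

For $y\in I$, take $r=X/2$. On $[y-r,y+r]$ we have $\phi\le1$ and $\Psi\ge1-\eta\phi$. So (6) gives

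$$\mathbb E_y\prod_i\Psi(y_i)\ge\Psi(y)+\frac{cA^2-CA-C}{X^4}\ge\Psi(y)$$

once $A$ is a large enough constant. Outside $I$, we have $\Psi\le1-\frac14\min\eta$. The reversed form of (5) now bounds the probability of leaving $I$ by $C(1-\Psi(y_0))\le C/s^2$. Reflection handles upward displacements and proves (7).

**The sums $W$ and $\Lambda$.** From now on, let

$$Y=y+B,\qquad \phi(y)=a/Y^2,\qquad \Psi(y)=\begin{cases}1-\eta(y)\phi(y),&y\ge0,\\0,&y<0.\end{cases}$$

We choose $a\in(0,1)$ small, then $B$ large, and finally $\varepsilon\le\lambda/2$ small. For $y\ge0$, apply (6) with $r=\delta Y$, and use property 1 on $\{\Delta>r\}$. This gives

$$\mathbb E_y\Big[e^{\varepsilon\Delta\mathbf 1\{\Delta>\delta Y\}}\prod_i\Psi(y_i)\Big]\le\Psi(y)-\frac{ca-Ca^2}{Y^4}+Ce^{-cY}\le e^{-\varepsilon/Y^4}\Psi(y).$$

By (5) with $I=[0,\infty)$,

$$\mathbb E_y\big[e^{\varepsilon(W+\Lambda)};\mathcal N\big]\le1.\tag{8}$$

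**The number $K$.** Consider an anchor at $y_0\ge0$. Put $s=\delta Y_0$, $I=\{y\ge0:|y-y_0|<s\}$, and

$$\phi_0(y)=\phi(y)+a^2\,\frac{s^2-(y-y_0)^2}{Y_0^4}.$$

Let $\Psi_0=1-\eta\phi_0$ on $I$, and $\Psi_0=\Psi$ elsewhere. On $[y_0-2s,y_0+2s]$ we have

$$0\le\phi_0\le 2a/Y_0^2,\qquad \phi_0''\ge a/Y_0^4,\qquad \Psi_0\le1-\eta\phi_0.$$

The last inequality holds because $\phi_0\le\phi$ when $|y-y_0|\ge s$, and $\Psi_0=0$ at negative positions. For $y\in I$, formula (6) with $r=s$ yields

$$\mathbb E_y\prod_i\Psi_0(y_i)\le\Psi_0(y)-\frac{ca-Ca^2}{Y_0^4}+Ce^{-cY_0}\le\Psi_0(y).$$

Let $\Pi$ be the product of $\Psi$ over the new anchors produced by the piece, or $0$ if the piece contains a negative position. This equals the product of $\Psi_0$ over the particles frozen outside $I$. Hence (5) gives

$$\mathbb E_{y_0}\Pi\le\Psi_0(y_0)=\Psi(y_0)-\eta(y_0)a^2\delta^2/Y_0^2.$$

By (7), the anchor is fertile with probability at most $C/(\delta Y_0)^2$. Since $\Pi\le1$, a small enough $\varepsilon$, independent of $y_0$, gives

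$$\mathbb E_{y_0}\big[e^{\varepsilon\mathbf 1\{\text{fertile}\}}\Pi\big]\le\Psi(y_0)-\frac{\eta(y_0)a^2\delta^2}{Y_0^2}+\frac{C(e^\varepsilon-1)}{\delta^2Y_0^2}\le\Psi(y_0).$$

The anchors themselves form a branching process. Apply the comparison principle to it, with $I=[0,\infty)$ and weight $e^{\varepsilon\mathbf 1\{\text{fertile}\}}$ times the indicator that the piece has no negative position. We obtain

$$\mathbb E_y[e^{\varepsilon K};\mathcal N]\le1.$$

Together with (8), the Cauchy–Schwarz inequality proves the lemma with $\varepsilon/2$ in place of $\varepsilon$. □

## F Proof of Theorem 3.6

Let $\ell$ be the diameter of $G$. Apply Proposition 3.2 with $t$ a large multiple of $\log m$. With probability $1-O(m^{-q})$ we have $m\le t\max(1,\ell)^4$. Since $n\le m+1$, this gives $\ell\ge2n^{1/5}$ for large $m$.

Fix a shortest path $v_0,\dots,v_\ell$ and any hub labeling. Let $r=3^j\le\ell/2$. Each pair $(v_i,v_{i+r})$ shares a seed on a shortest path, so one of its two nodes stores a seed at distance in $[r/2,r]$. There are at least $(\ell+1)/2$ such pairs, and each node belongs to at most two. Hence at least a quarter of the nodes of the path store a seed at distance in $[r/2,r]$.

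These intervals are disjoint for different $j$. The average label size along the path is therefore at least $\frac14\log_3(\ell/2)\ge\frac1{20}\log_3n$. □
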